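# CONVOLVING MOREAU ENVELOPES TO GLUE DP CONVEX LEARNERS AT A DIMENSION-FREE $\sqrt{\log N}$ COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convolution smoothing yields dimension-free guarantees for differentially private (DP) learning with low-rank losses, but its error can grow like $\sqrt d$ for general nonsmooth losses. In this work, we study arbitrary convex Lipschitz losses and a bounded convex comparator set in Euclidean space. We show that if the set is covered by $N$ privately learnable pieces, then at any fixed accuracy it can be learned with $O(\sqrt{\ln N}\,\ln^{3/4}(1/\delta)/\varepsilon)$ additional samples, for $\varepsilon\le1$ and in every dimension.

The main tool is a new $(\varepsilon,\delta)$-DP mechanism. It selects among $N$ arbitrary 1-Lipschitz scores of a statistic with $\ell_2$-sensitivity $\Delta$, with expected error $O(\Delta\sqrt{\ln N}\,\ln^{3/4}(1/\delta)/\varepsilon)$. The dependence on $N$ is optimal and improves quadratically on the exponential mechanism.

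We also obtain a square-root law for every loss class with outputs confined to the comparator's ball, and for every max-closed class with unconstrained outputs. Up to accuracy-dependent and $\ln(1/\delta)$ factors, approximate DP needs at most the square root of the samples that pure DP needs. We make no claim of computational efficiency.

## 1 INTRODUCTION

Private convex optimization in $d$ dimensions needs about $\sqrt d/\varepsilon$ samples in the worst case (Bassily et al., 2014; 2019). A central question is which structure in the losses removes this dependence. The best understood answer is low rank. If each loss sees only a few linear functions of the parameter, then isotropic Gaussian noise barely changes it (Jain & Thakurta, 2014; Song et al., 2021; Arora et al., 2022).

Anonymous (n.d.) studied this effect for nonsmooth $\ell_1$ losses under Objective Perturbation (OP). That work exploits the fact that convolution approximates a convex loss from above, and argues that convolution is preferable to the Moreau envelope. It also identifies a limitation: the losses must have low rank, or a factor $\sqrt d$ appears. The two smoothers thus have complementary weaknesses. Convolution comes from noise, which can provide privacy, but its error depends on the dimension. The Moreau envelope has dimension-free error but provides no privacy.

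A natural remedy is to smooth piecewise. One covers the parameter set by $N$ pieces, each with its own kernel or its own learner, and privately chooses a piece near the empirical minimizer. The difficulty lies in this choice. Distances to the pieces are nonlinear functions of a high-dimensional vector. Adding Gaussian noise to that vector costs $\sqrt d$, and the exponential mechanism costs $\ln N$. With $N=e^{\Theta(d)}$ small balls as pieces, the latter does not even recover the known $\sqrt d$ bound.

We show that the right cost is $\sqrt{\ln N}$, whatever the shapes of the pieces. The key step uses both smoothers. A double Moreau envelope makes each score smooth, and Gaussian noise is then applied only to one tangent plane per score. Each plane is taken at the mean of the noise *conditional on that score being selected*. This self-consistent choice cancels the bias that would otherwise leak information.

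**Our contributions.**

1. We give a selection mechanism for $N$ arbitrary 1-Lipschitz scores of a statistic with $\ell_2$-sensitivity $\Delta$ (Theorems 3.3 and 3.4). Its error is $O(\Delta\sqrt{\ln N}\ln^{3/4}(1/\delta)/\varepsilon)$. The best general bound we know of is the smaller of $O(\Delta\ln N/\varepsilon)$ and $O(\Delta\sqrt{d\ln(1/\delta)}/\varepsilon)$.
2. We prove a gluing theorem for arbitrary DP learners with convex Lipschitz losses (Theorem 4.2). In particular, losses may have full rank if they have low rank on each of many subspaces that generate the comparator set (Corollary 4.3).
3. For bounded outputs, or for max-closed classes, we identify an entropy $H$ of approximation from above that governs sample complexity, with no symmetry assumption (Theorem 4.5). Up to accuracy-dependent factors, pure DP needs $H/\varepsilon$ samples and $\rho$-concentrated DP needs at least $\sqrt{H/\rho}$. Approximate DP needs at most $\sqrt H\ln^{3/4}(1/\delta)/\varepsilon$.

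The third result does not cover all unconstrained classes, and we leave that case open.

**Related works.** The exponential mechanism (McSherry & Talwar, 2007) has error $O(\Delta\ln N/\varepsilon)$. This is optimal, even under approximate DP, when one only knows that each score has sensitivity $\Delta$ (Steinke & Ullman, 2017). Improvements are known when few candidates are near-optimal (Chaudhuri et al., 2014). Other work treats candidates that are themselves private algorithms (Liu & Talwar, 2019; Papernot & Steinke, 2022). For linear scores, Gaussian noise already gives $\sqrt{\ln N}$, which underlies the projection mechanism (Nikolov et al., 2013) and Gaussian-width bounds (Talwar et al., 2014). A geometric precursor is Lee & Naor (2005), who use partitions of unity to extend Lipschitz maps from $N$ points of a Hilbert space at cost $\sqrt{\ln N}$. Our pieces are arbitrary sets, and privacy requires tail bounds that Lipschitz continuity in total variation does not give.

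Dimension-free learning rates have also been derived from the trace of the Hessian (Ma et al., 2022) and from decaying gradient spectra (Li et al., 2022). Recent work on OP treats finite gradient descent (Watkins & Arora, 2026) and quadratic perturbations (Cortild & Cartis, 2026). Our entropy $H$ is a convex analogue of the representation dimension of Beimel et al. (2013), and its relation to pure DP follows their idea of sampling a random list of hypotheses. We borrow the double envelope from Lasry & Lions (1986) and a comparison inequality from Hargé (2004).

## 2 PRELIMINARIES

**Definition 2.1** (Differential Privacy). Two datasets of size $n$ are neighbors if one record is replaced. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in S]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in S]+\delta$ for all neighbors and all events $S$. It is $\varepsilon$-DP if this holds with $\delta=0$. It is $\rho$-zCDP if, for all neighbors, the Rényi divergence of every order $\omega>1$ between the outputs is at most $\rho\omega$.

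**Definition 2.2** (Sensitivity). A statistic $u(\mathcal D)\in\mathbb R^d$ has sensitivity $\Delta$ if $\|u(\mathcal D)-u(\mathcal D')\|\le\Delta$ for all neighbors.

**Notation.** The Euclidean norm is $\|\cdot\|$, the centered ball of radius $R$ is $\mathcal B(R)$, and $G\sim\mathcal N(0,I_d)$. For a real random variable, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Throughout, $\varepsilon,\rho\in(0,1]$, $\delta\in(0,e^{-2}]$ and $N\ge2$. We put
$$q:=\ln(1/\delta)\ge2,\qquad \kappa(N):=\frac{108\,q^{3/4}\sqrt{\ln N}}{\varepsilon}.$$
Constants in $O(\cdot)$ are universal.

Records are drawn i.i.d. from $\mathbb P$. The population risk is $F(\theta)=\mathbb E_zf(\theta;z)$, and $\widehat F$ is the empirical risk.

**Assumption 2.3** (Convex Lipschitz problem).

1. Every loss $f(\cdot;z)$ is convex and $L$-Lipschitz on $\mathbb R^d$. We write $\mathcal F$ for the family of these functions, identified up to additive constants.
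2. The learner outputs a point of a closed convex set $\Theta$, which may be $\mathbb R^d$.
3. It competes with a nonempty compact convex set $\mathcal K\subseteq\Theta\cap\mathcal B(R)$.

The excess risk is $\mathcal R(\mathcal A;\mathbb P):=\mathbb EF(\mathcal A(\mathcal D))-\min_{\mathcal K}F$. A learner is *$\alpha$-accurate* if this is at most $\alpha$ for every $\mathbb P$. We always take $0<\alpha\le LR/2$ and write $B:=LR/\alpha$.

## 3 THE ALGORITHM

We first solve a selection problem. We are given a statistic $u=u(\mathcal D)$ of sensitivity $\Delta>0$ and public 1-Lipschitz scores $\varphi_1,\dots,\varphi_N:\mathbb R^d\to\mathbb R$. The goal is to output an index $J$ with small $\varphi_J(u)$. The scores need not be convex or smooth.

---

**Algorithm 1** Moreau then Convolution Selection (MC-Select)

**Input:** statistic $u$, scores $\varphi_1,\dots,\varphi_N$, and parameters
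$$\mu=\frac{9\Delta\sqrt q}{\varepsilon},\qquad\eta=\frac1{4\sqrt q},\qquad b=\sqrt{\eta\ln N},\qquad r=\frac{b\mu}{\eta}.$$

1. Smooth each $\varphi_j$ into $\psi_j$ by Lemma 3.1 with radius $r$. Set $h_j(v):=-(b/\mu)\,\psi_j(\mu v)$ and $v:=u/\mu$.
2. For *anchors* $a=(a_1,\dots,a_N)\in(\mathbb R^d)^N$, form the tangent planes
$$\ell_j(y):=h_j(v+a_j)+\langle w_j,\,y-a_j\rangle,\qquad w_j:=\nabla h_j(v+a_j).$$
They define a joint law of $(G,J)$ by
$$G\sim\mathcal N(0,I_d),\qquad\Pr[J=j\mid G]=\frac{e^{\ell_j(G)}}{\sum_ie^{\ell_i(G)}}.\tag{1}$$
3. Choose the anchors so that, under this law,
$$a_j=\mathbb E[G\mid J=j]\quad\text{for every }j.\tag{2}$$
4. Draw $(G,J)$ from (1) and **return** $J$. The noise and the anchors are not released.

---

### 3.1 MOREAU SMOOTHING

Step 1 uses the following form of the regularization of Lasry & Lions (1986).

**Lemma 3.1** (Double envelope). *For every 1-Lipschitz $\varphi:\mathbb R^d\to\mathbb R$ and every $r>0$, there is a 1-Lipschitz $C^\infty$ function $\psi$ with $|\psi-\varphi|\le2r$ and $\|\nabla^2\psi\|_{\rm op}\le1/r$.*

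Consequently, the functions in Algorithm 1 satisfy
$$\|\nabla h_j\|\le b,\qquad\|\nabla^2h_j\|_{\rm op}\le\eta.\tag{3}$$

### 3.2 PRIVACY AND PERFORMANCE

When $v$ moves, the tangent planes change in two ways. They all undergo a common translation, which the Gaussian noise hides. Each plane also tilts, which changes its value by $\langle\dot w_j,G-a_j\rangle$. Given $J=j$, the noise is no longer centered, so this change is biased in general. Equation (2) makes its conditional mean exactly zero.

The anchors themselves move with $v$, and this causes further tilting. The core of our analysis is that this feedback is a contraction in $L_q$. Let $p_j(v)$ be the probability that the algorithm returns $j$.

**Lemma 3.2** (Anchors and score bound). *For every $v$, equation (2) has exactly one solution $a(v)$, and $v\mapsto a(v)$ is $C^1$. For every direction $\dot v$,*
$$\Big(\sum_jp_j(v)\,\big|\langle\nabla\ln p_j(v),\dot v\rangle\big|^q\Big)^{1/q}\le\tfrac32\sqrt q\,\|\dot v\|.\tag{4}$$

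Up to a constant, (4) is the bound that a standard Gaussian location family satisfies.

**Theorem 3.3** (Privacy Guarantee). *If $u$ has sensitivity $\Delta$ and the scores are 1-Lipschitz, then MC-Select is $(\varepsilon,\delta)$-DP.*

**Theorem 3.4** (MC-Select Performance). *For 1-Lipschitz scores, every $d$ and every $u$,*
$$\mathbb E\,\varphi_J(u)-\min_j\varphi_j(u)\le\kappa(N)\,\Delta=\frac{108\,\Delta\sqrt{\ln N}\,\ln^{3/4}(1/\delta)}{\varepsilon}.$$

The dependence on $N$ cannot be improved. Take $\varepsilon=1$ and $\delta=n^{-2}$. Steinke & Ullman (2016) show that releasing the mean of $n$ vectors in $\{\pm1\}^d$ with expected $\ell_1$ error $d/10$ requires $n=\Omega(\sqrt{dq})$.

Let $u$ be this mean divided by $\sqrt d$, so that $\Delta=2/n$. Let the scores be the distances to the $N=21^d$ points of $\{-1,-0.9,\dots,1\}^d/\sqrt d$. The smallest score is at most $0.05$, so selection error $0.05$ would solve the release problem. For $n$ a small constant times $\sqrt{dq}$, every mechanism therefore has worst-case error $\Omega(\Delta\sqrt{q\ln N})$. Theorem 3.4 is within $O(q^{1/4})$ of this bound.

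## 4 PIECEWISE LEARNING AND A SQUARE-ROOT LAW

### 4.1 GLUING PRIVATE LEARNERS

We apply MC-Select to the regularized minimizer
$$\widehat\theta:=\arg\min_{\theta\in\mathcal K}\ \widehat F(\theta)+\tfrac\lambda2\|\theta\|^2,$$
whose properties are standard (Bousquet & Elisseeff, 2002; Chaudhuri et al., 2011).

**Lemma 4.1** (Stability). *Under Assumption 2.3, $\widehat\theta$ has sensitivity $\Delta=2L/(n\lambda)$, and*
$$\mathbb EF(\widehat\theta)\le\min_{\mathcal K}F+\tfrac12\lambda R^2+L\Delta.$$
*For any $\kappa\ge0$, the choice $\lambda=(2L/R)\sqrt{(1+\kappa)/n}$ gives*
$$\tfrac12\lambda R^2+(1+\kappa)L\Delta=2LR\sqrt{(1+\kappa)/n}.\tag{5}$$

**Theorem 4.2** (Gluing). *Suppose Assumption 2.3 holds. Let $\mathcal K_1,\dots,\mathcal K_N\subseteq\mathbb R^d$ be nonempty sets, possibly random but independent of the data, and let*
$$\gamma:=\sup_{\theta\in\mathcal K}\mathbb E\min_j\operatorname{dist}(\theta,\mathcal K_j).$$
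*Suppose each piece has an $(\varepsilon,\delta)$-DP learner $\mathcal A_j$ that uses $n_0$ samples and has expected risk at most $\inf_{\mathcal K_j}F+\alpha$ for every $\mathbb P$. Then there is an $(\varepsilon,\delta)$-DP learner $\mathcal A$ that uses $n+n_0$ samples and satisfies, for every $\mathbb P$,*
$$\mathcal R(\mathcal A;\mathbb P)\le\alpha+L\gamma+2LR\sqrt{\frac{1+\kappa(N)}n}.$$

Thus $n=O(B^2q^{3/4}\sqrt{\ln N}/\varepsilon)$ additional samples suffice, regardless of the dimension, shape or overlap of the pieces. Using Gaussian convolution inside each piece gives the following extension of the low-rank setting.

**Corollary 4.3** (Piecewise low rank). *Let $\Theta=\mathbb R^d$ and $f(\theta;z)=g_z(A(z)\theta)$, where $g_z$ is convex and 1-Lipschitz and $\|A(z)\|_{\rm op}\le L$. Let $E_1,\dots,E_M$, with $M\ge2$, be known subspaces such that every $A(z)$ has rank at most $m_0$ on each $E_j$. Let $\mathcal K$ be the convex hull of $\bigcup_j(E_j\cap\mathcal B(R))$. Then there is a $3\alpha$-accurate $(\varepsilon,\delta)$-DP learner using*
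$$O\!\left(\frac{B^3\,(\sqrt{m_0}+\sqrt{\ln M})\,\ln^{3/4}(1/\delta)}{\varepsilon}\right)\ \text{samples}.$$

The subspaces may have any dimension, and $A(z)$ may have rank $d$. After rescaling, this form includes the loss $\|A(z)\theta\|_1+h(z^\top\theta)$ of Anonymous (n.d.).

Both square roots are needed. One may take $E_j=\mathbb R^d$ and $m_0=d$. One may also take $m_0=1$ and the $M\le5^d$ lines through a $\frac12$-net of the sphere, so that $\mathcal K\supseteq\mathcal B(R/2)$. Either choice allows all convex Lipschitz losses on $\mathbb R^d$. For small constant accuracy and $\delta=o(1/n)$, these need $\sqrt d/\varepsilon$ samples up to logarithmic factors (Bassily et al., 2014; 2019). Adding a multiple of the distance to the ball transfers those constrained bounds to $\Theta=\mathbb R^d$.

### 4.2 APPROXIMATION FROM ABOVE AND SAMPLE COMPLEXITY

Convolution replaces a point by a random point whose loss is only slightly larger on average. We now consider replacements that are good for all losses simultaneously.

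**Definition 4.4** (Domination entropy). For $\theta\in\mathcal K$ and $c\in\mathbb R^d$, let
$$f_\theta(c):=\sup_{f\in\mathcal F}\,[f(c)-f(\theta)]_+.$$
A point $c\in\Theta$ *$\alpha$-dominates* $\theta$ if $f_\theta(c)\le\alpha$. Define
$$H(\alpha):=\inf_\pi\ \sup_{\theta\in\mathcal K}\ \ln\frac1{\pi\{c:\ c\ \alpha\text{-dominates }\theta\}},$$
where $\pi$ ranges over distributions on $\Theta$. The class $\mathcal F$ is *max-closed* if $f_\theta\in\mathcal F$ for every $\theta\in\mathcal K$.

A net of $\mathcal K$ shows that $H(\alpha)\le d\ln(1+2B)$. The entropy can be far smaller, because a dominating point need not be close to $\theta$ or even have bounded norm.

A class is max-closed whenever it contains the constants and is closed under finite-valued suprema of its members plus offsets. One example is the class of all convex functions with subgradients in a given closed convex set containing $0$. Another is the closure of any family under such worst-case combinations.

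**Theorem 4.5** (Sample complexity). *Suppose Assumption 2.3 holds, and let $\bar H:=H(\alpha)+\ln(2B)$. There are $3\alpha$-accurate learners that are:*

1. *$(\varepsilon,\delta)$-DP, with $O(B^2q^{3/4}\sqrt{\bar H}/\varepsilon)$ samples;*
2. *$\varepsilon$-DP, with $O(B^2\bar H/\varepsilon)$ samples;*
3. *$\rho$-zCDP, with $O(B^3\sqrt{\bar H/\rho})$ samples, provided $\Theta\subseteq\mathcal B(R)$.*

*Conversely, suppose an $\alpha$-accurate learner uses $n$ samples. Put $I:=n\varepsilon$ if it is $\varepsilon$-DP, or $I:=\rho n^2$ if it is $\rho$-zCDP. Then:*

4. *if $\mathcal F$ is max-closed, $H(2\alpha)\le2I+2$;*
5. *if $\Theta\subseteq\mathcal B(R)$, $H(2\alpha)=O(B^2I)$.*

**Corollary 4.6** (Square-root law). *Suppose Assumption 2.3 holds, $\alpha\le LR/4$, and either $\mathcal F$ is max-closed or $\Theta\subseteq\mathcal B(R)$. If some $\alpha$-accurate $1$-DP learner uses $n_0\ge1$ samples, then some $6\alpha$-accurate $(\varepsilon,\delta)$-DP learner uses*
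$$O\big(B^3\sqrt{n_0}\,\ln^{3/4}(1/\delta)/\varepsilon\big)\ \text{samples}.$$

This follows from parts 1, 4 and 5, applying part 1 at accuracy $2\alpha$. Hence the familiar gap between $d$ and $\sqrt d$ is one instance of a law that needs no symmetry of the losses.

For bounded outputs, the law also follows from part 3, whose proof uses only the projection mechanism. MC-Select is what removes the bound on the outputs. Some hypothesis is needed in parts 4 and 5. For the losses $|\langle x,\theta\rangle-y|$ with $\|x\|\le1$, $\Theta=\mathbb R^d$ and $\mathcal K=\mathcal B(R)$, the entropy grows linearly in $d$, although convolution learns them at a dimension-free rate.

### 4.3 A SPECIAL CASE: CHOOSING A MODEL

Sometimes the empirical risk is a linear function of a mean of bounded vectors. Then no regularization or convexity is needed, and the privacy error decays as $1/n$.

**Corollary 4.7** (Model selection). *Let $\mathcal C_1,\dots,\mathcal C_N$ be nonempty sets of parameters. Suppose that on their union*
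$$|f(\theta;z)-\langle\Phi(z),\Psi(\theta)\rangle|\le\tau,\qquad\|\Phi(z)\|\le1,\qquad\|\Psi(\theta)\|\le C,$$
*for finite-dimensional feature maps $\Phi$ and $\Psi$. Then an $(\varepsilon,\delta)$-DP algorithm returns $J$ with*
$$\mathbb E\inf_{\mathcal C_J}F-\min_j\inf_{\mathcal C_j}F\le2\tau+2C\left(\frac1{\sqrt n}+\frac{\kappa(N)}n\right).$$

Consider least squares with $\|x\|\le1$, $|y|\le R$ and $\mathcal C_j\subseteq\mathcal B(R)$. Writing $\bar x=(x,-y/R)$ and $\bar\theta=(\theta,R)$, we may take $\Phi=\bar x\bar x^\top/2$, $\Psi=2\bar\theta\bar\theta^\top$, $\tau=0$ and $C=4R^2$. The privacy cost of choosing among $N$ models then grows as $\sqrt{\ln N}$, whatever their dimensions. Polynomial approximation gives the same conclusion for the absolute loss, with $C$ depending only on $R$ and $\tau>0$.

### 4.4 COMPARISON WITH CONVOLUTION OR MOREAU ALONE

Table 1 compares the available error bounds for selection.

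**Table 1:** Expected selection error, up to constants and the common factor $\Delta/\varepsilon$.

| Method | Scores | Error |
|---|---|---|
| Gaussian noise on $u$ | linear, 1-Lipschitz | $\sqrt{q\ln N}$ |
| Gaussian noise on $u$ | 1-Lipschitz | $\sqrt{qd}$ |
| Exponential mechanism | 1-Lipschitz | $\ln N$ |
| MC-Select | 1-Lipschitz | $q^{3/4}\sqrt{\ln N}$ |

Convolving a nonlinear score exposes it to all $d$ coordinates of the noise, whereas a tangent plane sees only one. The Moreau envelope supplies tangent planes that turn slowly. Alone, it does not reduce the sensitivity of the scores.

Taking the planes at $a_j=0$ would leave a bias $\langle\dot w_j,\mathbb E[G\mid J=j]\rangle$, and our bound on that bias grows with $N$. A similar dependence between the noise and the output caused the gap in the classical analysis of OP identified by Redberg et al. (2023). Here equation (2) removes it.

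## 5 CONCLUSION

**Limitation of our work.** First, we have not characterized all unconstrained problems. The square-root law remains open when the outputs are unbounded and the class is not max-closed. Second, MC-Select is proved to be approximately DP, whereas parts 4 and 5 of Theorem 4.5 concern pure and concentrated DP. Approximate DP may beat $\sqrt H$ on particular classes. Third, the powers of $B$ are not optimized, and a factor $\ln^{1/4}(1/\delta)$ separates our upper and lower bounds for selection. Finally, the guarantees assume an exact solution of (2), and we give neither a running-time bound nor experiments.

We have shown that convolution and the Moreau envelope together make nonlinear Lipschitz scores almost as cheap to select from as linear ones. As a result, dimension-free guarantees for separate pieces of a convex problem can be combined at the optimal order $\sqrt{\ln N}$. Natural next questions are whether the mechanism has a concentrated-DP version and whether the square-root law holds for every convex Lipschitz class.

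## REFERENCES

Anonymous. Exploiting symmetry to improve objective perturbation for DP linear learners with a nonsmooth L1-norm. Manuscript under double-blind review, n.d.

R. Arora, R. Bassily, C. Guzmán, M. Menart, and E. Ullah. Differentially private generalized linear models revisited. *NeurIPS*, 2022.

R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

R. Bassily, V. Feldman, K. Talwar, and A. Thakurta. Private stochastic convex optimization with optimal rates. *NeurIPS*, 2019.

A. Beimel, K. Nissim, and U. Stemmer. Characterizing the sample complexity of private learners. *ITCS*, 2013.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 12, 2011.

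K. Chaudhuri, D. Hsu, and S. Song. The large margin mechanism for differentially private maximization. *NeurIPS*, 2014.

D. Cortild and C. Cartis. Quadratic objective perturbation: Curvature-based differential privacy. arXiv:2605.05905, 2026.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields*, 130, 2004.

P. Jain and A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. *ICML*, 2014.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55, 1986.

J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 160, 2005.

X. Li, D. Liu, T. Hashimoto, H. Inan, J. Kulkarni, Y. T. Lee, and A. Thakurta. When does differentially private learning not suffer in high dimensions? *NeurIPS*, 2022.

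J. Liu and K. Talwar. Private selection from private candidates. *STOC*, 2019.

Y.-A. Ma, T. Marinov, and T. Zhang. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv:2206.01836, 2022.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.

N. Papernot and T. Steinke. Hyperparameter tuning with Rényi differential privacy. *ICLR*, 2022.

R. Redberg, A. Koskela, and Y.-X. Wang. Improving the privacy and practicality of objective perturbation for differentially private linear learners. *NeurIPS*, 2023.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

S. Song, T. Steinke, O. Thakkar, and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.

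T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.

K. Talwar, A. Thakurta, and L. Zhang. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. Watkins and R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.

## A OMITTED PROOFS FOR SECTION 3

### A.1 PROOF OF LEMMA 3.1: DOUBLE ENVELOPE

*Proof.* Define
$$\chi(x):=\inf_y\Big\{\varphi(y)+\frac{\|x-y\|^2}{4r}\Big\},\qquad\widetilde\chi(x):=\sup_y\Big\{\chi(y)-\frac{\|x-y\|^2}{2r}\Big\}.$$
Both functions are 1-Lipschitz. Optimizing over $\|x-y\|$ gives $\varphi-r\le\chi\le\varphi$ and $\chi\le\widetilde\chi\le\chi+r/2$. Hence $|\widetilde\chi-\varphi|\le r$.

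The function $\widetilde\chi(x)+\|x\|^2/(2r)$ is a supremum of affine functions, so it is convex. Also,
$$\widetilde\chi(x)-\frac{\|x\|^2}{2r}=\sup_y\Big\{\Big[\chi(y)-\frac{\|y\|^2}{4r}\Big]-\frac{\|y-2x\|^2}{4r}\Big\}.$$
The square bracket is an infimum of affine functions of $y$. The expression in braces is therefore jointly concave, and its supremum is concave in $x$.

Let $\psi$ be the convolution of $\widetilde\chi$ with a smooth probability density supported in $\mathcal B(r)$. Then $\psi$ is 1-Lipschitz, $|\psi-\varphi|\le2r$, and $-I_d/r\preceq\nabla^2\psi\preceq I_d/r$. □

### A.2 THE CONDITIONAL LAW OF THE NOISE

In this subsection, $(v,a)$ is arbitrary and the $h_j$ are any smooth functions satisfying (3). Write
$$\Lambda(y):=\ln\sum_ie^{\ell_i(y)},\qquad p(j\mid y):=e^{\ell_j(y)-\Lambda(y)},$$
$$p_j:=\mathbb E\,p(j\mid G)>0,\qquad m_j(v,a):=\mathbb E[G\mid J=j].$$

We use the following result of Hargé (2004). Suppose $X$ has a log-concave density with respect to the standard Gaussian measure. Then $\mathbb E\,\Upsilon(X-\mathbb EX)\le\mathbb E\,\Upsilon(G)$ for every convex $\Upsilon$.

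**Lemma A.1.** *For every $j$ and every $w\in\mathbb R^d$,*
$$\operatorname{Var}(\langle w,G\rangle\mid J=j)\le\|w\|^2,\qquad\mathbb E\big[|\langle w,G-m_j\rangle|^q\,\big|\,J=j\big]\le q^{q/2}\|w\|^q.\tag{6}$$
*Moreover,*
$$\|m_j\|\le2b,\qquad\|m_j\|^2\le2\ln(1/p_j).\tag{7}$$

*Proof.* Given $J=j$, the density of $G$ with respect to the Gaussian measure is $p(j\mid\cdot)/p_j$. It is log-concave, because $\ell_j$ is affine and $\Lambda$ is convex. Hargé's inequality and the bound $\|Z\|_q\le\sqrt q$ for $Z\sim\mathcal N(0,1)$ give (6).

Gaussian integration by parts gives $m_j=\mathbb E[w_j-\nabla\Lambda(G)\mid J=j]$. Since $\nabla\Lambda$ is a convex combination of the $w_i$, we get $\|m_j\|\le2b$. Finally, by conditional Jensen,
$$1=\mathbb E\,e^{\langle m_j,G\rangle-\|m_j\|^2/2}\ge p_j\,e^{\|m_j\|^2/2}.\qquad\square$$

The quantities $p_j$ and $m_j$ are $C^1$ in $(v,a)$. Indeed, the derivatives of their integrands grow at most polynomially in $y$, locally uniformly in the parameters.

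A dot denotes the derivative in a direction $(\dot v,\dot a)$. Define
$$\dot w_j=\nabla^2h_j(v+a_j)(\dot v+\dot a_j),\qquad\zeta_j(y):=\langle\dot w_j,y-a_j\rangle,\qquad\xi(y):=\sum_jp(j\mid y)\zeta_j(y),$$
and put $S:=\langle\dot v,G\rangle+\zeta_J(G)-\xi(G)$.

**Lemma A.2** (Derivatives). *For every $j$,*
$$\dot p_j/p_j=\mathbb E[S\mid J=j],\qquad\dot v+\dot m_j=\operatorname{Cov}(G,S\mid J=j).\tag{8}$$

*Proof.* Differentiating the tangent plane gives
$$\dot\ell_j(y)=\langle w_j,\dot v+\dot a_j\rangle+\langle\dot w_j,y-a_j\rangle-\langle w_j,\dot a_j\rangle=\langle\dot v,\nabla\ell_j(y)\rangle+\zeta_j(y).$$
It follows that
$$\dot p(j\mid y)=\langle\dot v,\nabla_yp(j\mid y)\rangle+p(j\mid y)\big(\zeta_j(y)-\xi(y)\big).$$
Let $T$ be a fixed affine function. Gaussian integration by parts on the first term shows that the derivative of $\mathbb E[T(G)\mathbf 1_{J=j}]$ is
$$\mathbb E\big[\big(T(G)S-\langle\dot v,\nabla T(G)\rangle\big)\mathbf 1_{J=j}\big].$$
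Taking $T=1$ gives the first identity. Taking the coordinate functions gives
$$\dot p_jm_j+p_j\dot m_j=p_j\big(\mathbb E[GS\mid J=j]-\dot v\big),$$
which yields the second. □

### A.3 PROOF OF LEMMA 3.2: ANCHORS AND SCORE BOUND

*Proof.* **Step 1: the feedback contracts.** Suppose $(v,a)$ satisfies (2), and $(\dot v,\dot a)$ satisfies the linearized equations $\dot a_j=\dot m_j$. Let
$$V:=\Big(\sum_jp_j\|\dot w_j\|^q\Big)^{1/q}.$$
Since $a_j=m_j$, the second bound in (6) gives $\|\zeta_J(G)\|_q\le\sqrt q\,V$. Since $\xi(G)=\mathbb E[\zeta_J(G)\mid G]$, Jensen's inequality gives
$$\|\xi(G)\|_q\le\sqrt q\,V.\tag{9}$$

Test the second identity in (8) against unit vectors. By Cauchy–Schwarz and the first bound in (6),
$$\|\dot v+\dot a_j\|\le\operatorname{Var}(S\mid J=j)^{1/2}\le\|\dot v\|+\|\dot w_j\|+\mathbb E[\xi(G)^2\mid J=j]^{1/2}.$$
By (3), $\|\dot w_j\|\le\eta\|\dot v+\dot a_j\|$. We now take $L_q$ norms over $J$. As $q\ge2$, conditional Jensen bounds the norm of the last term by $\|\xi(G)\|_q$. With (9), this gives
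$$V\le\eta\big(\|\dot v\|+V+\sqrt q\,V\big).$$
The choice $\eta=1/(4\sqrt q)$ ensures $\eta(1+\sqrt q)\le\frac12$. Therefore
$$V\le2\eta\|\dot v\|,\qquad\|\xi(G)\|_q\le\tfrac12\|\dot v\|.\tag{10}$$

**Step 2: existence and uniqueness.** Replace every $h_j$ by $sh_j$, with $s\in[0,1]$. This preserves (3), and the map $a-m(v,a)$ is $C^1$ in $(s,v,a)$.

At any zero of this map, its Jacobian in $a$ is invertible. To see this, let $\dot a$ lie in the kernel and take $\dot v=0$. Then (10) gives $V=0$, so every $\dot w_j$ vanishes. Hence $S=0$, and (8) gives $\dot a=\dot m=0$.

By (7), all zeros lie in the compact set $\mathcal B(2b)^N$. The implicit function theorem and compactness show that the number of zeros is finite and locally constant in $(s,v)$. The set $[0,1]\times\mathbb R^d$ is connected, so this number is constant. At $s=0$, the index $J$ is independent of $G$, and the only zero is $a=0$. Thus (2) has a unique solution at $s=1$, and it is $C^1$ in $v$.

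**Step 3: the score.** Differentiate along $v\mapsto(v,a(v))$, so that Step 1 applies. Equation (2) gives $\mathbb E[\zeta_J(G)\mid J]=0$. By (8),
$$\dot p_J/p_J=\mathbb E\big[\langle\dot v,G\rangle-\xi(G)\,\big|\,J\big].$$
Unconditionally, $G$ is standard Gaussian. Conditional Jensen and (10) therefore give
$$\|\dot p_J/p_J\|_q\le\big(\sqrt q+\tfrac12\big)\|\dot v\|\le\tfrac32\sqrt q\,\|\dot v\|.\qquad\square$$

### A.4 PROOF OF THEOREM 3.3: PRIVACY GUARANTEE

*Proof.* Let $v$ and $v'$ come from neighboring datasets, so that $\|v'-v\|\le\Delta/\mu=\varepsilon/(9\sqrt q)$. For a nonempty set $A$ of indices, let
$$P(t):=\sum_{j\in A}p_j\big(v+t(v'-v)\big).$$
Hölder's inequality and (4) give $|P'(t)|\le\frac\varepsilon6P(t)^{1-1/q}$. Hence
$$\big|P(1)^{1/q}-P(0)^{1/q}\big|\le\frac{\varepsilon}{6q}.$$

If $P(1)\le\delta$, there is nothing to prove. Otherwise $P(1)^{1/q}\ge1/e$, and so
$$P(0)\ge P(1)\Big(1-\frac{e\varepsilon}{6q}\Big)^q\ge P(1)\Big(1-\frac{\varepsilon}{2q}\Big)^q\ge e^{-\varepsilon}P(1).$$
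In both cases, $P(1)\le e^\varepsilon P(0)+\delta$. □

### A.5 PROOF OF THEOREM 3.4: PERFORMANCE GUARANTEE

*Proof.* Let $j^*$ minimize $\varphi_j(u)$. For each $y$, the entropy of $p(\cdot\mid y)$ is at most $\ln N$. Therefore
$$\sum_jp(j\mid y)\ell_j(y)\ge\Lambda(y)-\ln N\ge\ell_{j^*}(y)-\ln N.$$
Take expectations with $y=G$. By (2), the left side becomes $\mathbb E\,h_J(v+a_J)$. By (3), (7) and Jensen's inequality,
$$\mathbb E\,h_J(v+a_J)\le\mathbb E\,h_J(v)+b\Big(2\sum_jp_j\ln\frac1{p_j}\Big)^{1/2}\le\mathbb E\,h_J(v)+b\sqrt{2\ln N}.$$
On the right side, Taylor's theorem and (7) give
$$\mathbb E\,\ell_{j^*}(G)=\ell_{j^*}(0)\ge h_{j^*}(v)-\tfrac\eta2\|a_{j^*}\|^2\ge h_{j^*}(v)-2\eta b^2.$$

Combine these bounds, multiply by $\mu/b$, and use $|\psi_j-\varphi_j|\le2r$. We obtain
$$\begin{aligned}
\mathbb E\,\varphi_J(u)-\varphi_{j^*}(u)&\le4r+\frac\mu b\Big(\ln N+2\eta b^2+b\sqrt{2\ln N}\Big)\\
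&=\big(5+2\eta^2+\sqrt{2\eta}\big)\,\mu\sqrt{\frac{\ln N}\eta}.
\end{aligned}$$
Since $\eta\le1/(4\sqrt2)$, the factor in parentheses is at most $6$. Finally, $\mu\sqrt{(\ln N)/\eta}=18\Delta q^{3/4}\sqrt{\ln N}/\varepsilon$. □

## B OMITTED PROOFS FOR SECTION 4

### B.1 PROOF OF LEMMA 4.1: STABILITY

*Proof.* Let $\widehat\theta$ and $\widehat\theta'$ be the minimizers on neighboring datasets. Adding their two strong-convexity inequalities gives
$$\lambda\|\widehat\theta-\widehat\theta'\|^2\le\frac{2L}n\|\widehat\theta-\widehat\theta'\|,$$
which is the sensitivity bound. Exchanging one record with an independent copy then shows $\mathbb E[F(\widehat\theta)-\widehat F(\widehat\theta)]\le L\Delta$.

For a minimizer $\theta^*$ of $F$ on $\mathcal K$, we have $\widehat F(\widehat\theta)\le\widehat F(\theta^*)+\lambda R^2/2$. Taking expectations proves the risk bound. Identity (5) follows by substitution. □

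### B.2 PROOF OF THEOREM 4.2: GLUING

*Proof.* Compute $\widehat\theta$ from the first $n$ records, with $\lambda$ as in Lemma 4.1 for $\kappa=\kappa(N)$. Run MC-Select with $u=\widehat\theta$ and the 1-Lipschitz scores $\varphi_j=\operatorname{dist}(\cdot,\mathcal K_j)$. Then run $\mathcal A_J$ on the remaining $n_0$ records.

A changed record lies in only one of the two batches, so the algorithm is $(\varepsilon,\delta)$-DP. The second batch is independent of $J$. Hence the expected risk is at most
$$\begin{aligned}
\alpha+\mathbb E\inf_{\mathcal K_J}F&\le\alpha+\mathbb EF(\widehat\theta)+L\,\mathbb E\operatorname{dist}(\widehat\theta,\mathcal K_J)\\
&\le\alpha+\mathbb EF(\widehat\theta)+L\gamma+L\kappa(N)\Delta,
\end{aligned}$$
where the last step is Theorem 3.4. Lemma 4.1 completes the proof. □

### B.3 PROOF OF COROLLARY 4.3: PIECEWISE LOW RANK

*Proof.* Let $t=\lceil B^2\rceil$. For each of the $N=M^t$ tuples $\mathbf j=(j_1,\dots,j_t)$, put $E_{\mathbf j}=E_{j_1}+\dots+E_{j_t}$ and $\mathcal K_{\mathbf j}=E_{\mathbf j}\cap\mathcal B(R)$.

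We use Maurey's sampling argument. Each $\theta\in\mathcal K$ is the mean of a random point of $\bigcup_j(E_j\cap\mathcal B(R))$. The average of $t$ independent copies lies in some $\mathcal K_{\mathbf j}$, and its mean squared distance from $\theta$ is at most $R^2/t$. Thus $L\gamma\le\alpha$.

To learn a piece, take the regularized minimizer on $\mathcal K_{\mathbf j}$ from $n_0$ samples, with sensitivity $\Delta_0$. Add $\mu_0P_{\mathbf j}G$, where $P_{\mathbf j}$ projects onto $E_{\mathbf j}$ and $\mu_0=2\Delta_0\sqrt q/\varepsilon$. This is the $(\varepsilon,\delta)$-DP Gaussian mechanism in $E_{\mathbf j}$ (Dwork & Roth, 2014).

The matrix $A(z)P_{\mathbf j}$ has rank at most $tm_0$. The noise therefore increases each expected loss by at most
$$\mu_0\,\mathbb E\|A(z)P_{\mathbf j}G\|\le L\mu_0\sqrt{tm_0}=L\Delta_0\kappa_0,\qquad\kappa_0:=\frac{2\sqrt{tm_0q}}\varepsilon.$$
By (5), $n_0\ge4B^2(1+\kappa_0)$ gives accuracy $\alpha$ on every piece. Apply Theorem 4.2 with $n\ge4B^2(1+\kappa(M^t))$. □

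### B.4 PROOF OF THEOREM 4.5: SAMPLE COMPLEXITY

*Proof.* **A random cover.** Choose $\pi$ such that each $\theta\in\mathcal K$ is $\alpha$-dominated with probability at least $e^{-H(\alpha)-1}$. Draw $N-1=\lceil e^{H(\alpha)+1}\ln(2B)\rceil$ independent points $c_j\sim\pi$, so that $\ln N=O(\bar H)$. Let $\mathcal K_j$ be the set of $\theta\in\mathcal K$ that $c_j$ $\alpha$-dominates.

Fix $\theta_0\in\mathcal K$, and add the pair $(c_N,\mathcal K_N)=(\theta_0,\{\theta_0\})$. Use the same pair in place of any pair whose set is empty. A fixed $\theta\in\mathcal K$ is missed by all pieces with probability at most $1/(2B)$. Hence $L\gamma\le2LR/(2B)=\alpha$.

**Parts 1 and 2.** The constant output $c_j$ is a learner for $\mathcal K_j$ with accuracy $\alpha$ and $n_0=0$. Theorem 4.2 with $n\ge4B^2(1+\kappa(N))$ proves part 1.

For part 2, use the exponential mechanism on the same scores. It is $\varepsilon$-DP and has expected error at most $2\Delta\ln N/\varepsilon$. The proof of Theorem 4.2 then applies with $\kappa=2\ln N/\varepsilon$.

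**Part 3.** Let $\mathcal K'=\operatorname{conv}\{c_1,\dots,c_N\}\subseteq\Theta\subseteq\mathcal B(R)$. The cover property gives $\mathbb E\min_{\mathcal K'}F\le\min_{\mathcal K}F+2\alpha$.

Let $\widehat\theta$ be the regularized minimizer over $\mathcal K'$, with $\lambda=\alpha/(2R^2)$. Output the projection $\widetilde\theta$ of $\widehat\theta+\mu_0G$ onto $\mathcal K'$, where $\mu_0=\Delta/\sqrt{2\rho}$. This is $\rho$-zCDP (Bun & Steinke, 2016). As in Nikolov et al. (2013), the projection inequality gives
$$\mathbb E\|\widetilde\theta-\widehat\theta\|^2\le\mu_0\,\mathbb E\langle G,\widetilde\theta-\widehat\theta\rangle\le\mu_0R\sqrt{2\ln N}.$$

We have $\lambda R^2/2=\alpha/4$. If $n\ge16B^2$, then $L\Delta\le\alpha/4$. If $n\ge16B^3\sqrt{(\ln N)/\rho}$, then $L\,\mathbb E\|\widetilde\theta-\widehat\theta\|\le\alpha/2$. By Lemma 4.1, the total excess risk is at most $3\alpha$.

**A reference distribution.** For the converse, fix any dataset $\mathcal D_0$ of size $n$, and let $\pi$ be the law of $\mathcal A(\mathcal D_0)$. Group privacy gives
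$$\mathrm{KL}(\mathcal A(\mathcal D)\,\|\,\pi)\le I\quad\text{for every }\mathcal D.\tag{11}$$
For pure DP, the likelihood ratio is at most $e^{n\varepsilon}$. For zCDP, groups of size $n$ have parameter $\rho n^2$ (Bun & Steinke, 2016).

**Part 4.** Fix $\theta\in\mathcal K$, and let $\mathbb P$ be the point mass on the loss $f_\theta$. This loss is nonnegative and vanishes at $\theta$, so accuracy gives $\mathbb Ef_\theta(\mathcal A(\mathcal D))\le\alpha$. By Markov's inequality, the output lies in $U:=\{c\in\Theta:f_\theta(c)\le2\alpha\}$ with probability at least $\frac12$. Data processing in (11) yields
$$I\ge\tfrac12\ln\frac1{\pi(U)}-\ln2.$$
The same $\pi$ works for every $\theta$, so $H(2\alpha)\le2I+2$.

**Part 5.** Let $\mathcal C$ be the closure of the set of means of distributions $Q$ with $\mathrm{KL}(Q\|\pi)\le I$. It is a compact convex subset of $\Theta$.

For every finitely supported $\mathbb P$, the output law of $\mathcal A$ on $\mathbb P^n$ satisfies this KL bound, by (11) and convexity. By Jensen's inequality, its mean $c\in\mathcal C$ satisfies $F(c)\le F(\theta)+\alpha$ for every $\theta\in\mathcal K$.

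Fix $\theta$. The function $(c,\mathbb P)\mapsto F(c)-F(\theta)$ is convex and continuous in $c$ and affine in $\mathbb P$. The minimax theorem (Sion, 1958) therefore gives a single $c\in\mathcal C$ that $\alpha$-dominates $\theta$.

Next, for every $s>0$, the variational formula for KL divergence and Jensen's inequality give
$$s\,\mathbb E\sup_{c\in\mathcal C}\langle G,c\rangle\le I+\mathbb E\ln\int e^{s\langle G,c\rangle}\,d\pi(c)\le I+\frac{s^2R^2}2.$$
So the Gaussian width of $\mathcal C$ is at most $R\sqrt{2I}$. Sudakov's inequality states that a set of Gaussian width $W$ has a $t$-net of size $\exp(O(W^2/t^2))$ (Vershynin, 2018). Thus $\mathcal C$ has an $(\alpha/L)$-net of size $\exp(O(B^2I))$. Every $\theta\in\mathcal K$ is $2\alpha$-dominated by a point of this net, and the uniform distribution on the net proves part 5. □

### B.5 PROOF OF COROLLARY 4.7: MODEL SELECTION

*Proof.* Let $u=\frac1n\sum_i\Phi(z_i)$, which has sensitivity $2/n$. The scores
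$$\varphi_j(u):=\frac1C\inf_{\theta\in\mathcal C_j}\langle u,\Psi(\theta)\rangle$$
are 1-Lipschitz. Simultaneously for all $j$,
$$\Big|C\varphi_j(u)-\inf_{\mathcal C_j}F\Big|\le\tau+C\|u-\mathbb Eu\|,$$
and $\mathbb E\|u-\mathbb Eu\|\le1/\sqrt n$. Apply this inequality to the selected index and to the best index, and use Theorems 3.3 and 3.4. □
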